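\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\let\epsilon=\varepsilon
\let\geq=\geqslant
\let\leq=\leqslant

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Pathwise guessing with unbounded alphabets:\\ a short proof by random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can one guess a portion of a categorical time series from the surrounding data, by choosing the completion seen most often in a sample? Chazottes, Gallo and Takahashi bounded the excess risk of this rule, independently of the alphabet size, for chains with summable variations.

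We give a short, self-contained proof of their theorem, with the same hypotheses and constants. We attach a random sign to each possible guess and apply a Hoeffding type inequality to the signed count. Averaging over the signs shows that the whole alphabet, finite or not, costs only a factor of two. No Dvoretzky--Kiefer--Wolfowitz inequality, covariance estimate or renewal theory is needed.

The same argument improves the margin-free rate from $\sqrt{(\log n)/n}$ to $1/\sqrt n$.
\end{abstract}

\section{Introduction}

To predict the next symbols of a sequence, or to fill in missing ones, a natural rule is to look up the visible pattern in a training sample and return its most frequent completion. When the alphabet is large, the best completion has many competitors, and a union bound over them gives a poor estimate of the error. Chazottes, Gallo and Takahashi \cite[Theorem 3.1]{CGT25} proved that the excess risk of this rule nevertheless obeys a bound in which the alphabet size does not appear, even for processes with unbounded memory.

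Their proof, the only one we know of, goes through a Dvoretzky--Kiefer--Wolfowitz type inequality for the largest deviation of the pattern frequencies. This takes three ingredients. The Gaussian concentration bound of \cite{CGT23} concentrates the largest deviation around its mean. A covariance computation, following \cite{KW14}, bounds that mean. Both rest on a summable bound for the disagreement probabilities of a coupling, uniform over the pasts at each time; bounds of this kind come from an auxiliary Markov chain and a renewal equation \cite{BFG99}. In related work, \cite{ACP24} bounds the error probability of the empirical mode of an independent sample by the method of types, and \cite{AD26} proves concentration for chains with infinite memory under a contraction condition different from the assumption used here.

The present proof never estimates the largest deviation. Give the sign $-1$ to the best guess and independent fair signs to all the others. For fixed signs, the signed count is a sum of bounded terms, so it satisfies a Hoeffding type inequality. Averaging that inequality over the signs produces one hyperbolic cosine for each competitor. Each of these factors is at least $1$, so we may discard all but the one selected by the sample. This removes the covariance computation altogether.

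The required Hoeffding type inequality also has a short proof. We reveal the sample in blocks chosen so that all martingale increments obey the same bound. It then suffices to know the expected total number of disagreements in a coupling, which is bounded by looking at the last one. The only outside facts we use are Hoeffding's lemma and the maximal coupling of two discrete laws.

These tools have a history. Random signs are attached to the letters of an alphabet in the frequency sketches of \cite{AMS99}, and bounding one term by a randomly signed sum is the idea of L\'evy's inequality \cite[Chapter 2]{LT91}. The coupling is that of \cite{BFG99}. Couplings are used to bound martingale increments in \cite{CCKR07,CGT23}, and with blocks in \cite{Pau15}. Our contribution is the reduction of guessing to signed counts, together with a choice of blocks that keeps the rest elementary and preserves the constants of \cite{CGT25}.

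Section \ref{sec:problem} recalls the problem, Section \ref{sec:results} states the results, and Section \ref{sec:examples} gives two examples. The proofs are in Section \ref{sec:proofs}. Two short appendices prove the Hoeffding type inequality and the coupling lemma.

\section{The probabilistic guessing problem}\label{sec:problem}

The setting is that of \cite{CGT25}.

\paragraph{Notation.}
The alphabet $\A$ is finite or countably infinite, and $X=(X_j)_{j\in\Z}$ is a stationary $\A$-valued process with law $\P$. For $H\subset\Z$ we write $X_H=(X_j)_{j\in H}$, and we identify $\A^{H+i}$ with $\A^H$. Fix finite sets $D,G\subset\Z$, the \emph{data set} and the \emph{guess set}, translated so that $S:=D\cup G$ has minimum $1$. For a sample $X_1,\dots,X_n$, put
\[
K:=|D|+|G|,\qquad L:=\operatorname{diam}(S)=\max S,\qquad m:=n-L+1 .
\]
The translates of $S$ contained in $\{1,\dots,n\}$ are the \emph{windows} $S+i$, $0\leq i<m$.

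\paragraph{The risk.}
An estimator is a map $\hat f:\A^D\to\A^G$ that depends on the sample. It is tested on an independent copy $Y$ of $X$. With $\widetilde\P=\P\otimes\P$, its \emph{excess risk} is
\[
R(\hat f):=\sup_{b\in\A^D}\Big(\widetilde\P\big(\hat f(b)\neq Y_G,\,Y_D=b\big)-\inf_{a\in\A^G}\widetilde\P\big(a\neq Y_G,\,Y_D=b\big)\Big).
\]
For $a\in\A^G$ and $b\in\A^D$, let
\[
\mu_b(a):=\P(X_D=b,\,X_G=a),\qquad \Delta_b(a):=\max_{c\in\A^G}\mu_b(c)-\mu_b(a).
\]
The maximum exists because $\mu_b$ is summable. We call $\Delta_b(a)$ the \emph{gap} of $a$. By independence, the first probability in the risk equals $\P(X_D=b)-\E[\mu_b(\hat f(b))]$, so
\begin{equation}\label{eq:risk}
R(\hat f)=\sup_{b\in\A^D}\E\big[\Delta_b(\hat f(b))\big].
\end{equation}

\paragraph{The estimator.}
We study the most frequent completion.

\begin{defn}
For $b\in\A^D$, let $\hat f^n_{D,G}(b)$ be a maximizer over $a\in\A^G$ of
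\[
N_b(a):=\sum_{0\leq i<m}\1\{X_{D+i}=b,\ X_{G+i}=a\}.
\]
Ties, including the case where all counts vanish, are broken by any rule.
\end{defn}

\section{Assumption and statement of the results}\label{sec:results}

Let $p(\cdot\,|x)$ be a regular version of the law of $X_0$ given the past $(X_j)_{j<0}=x$. For $k\geq0$, set
\[
\Var_k(p):=\sup\Big\{\frac12\sum_{a\in\A}\big|p(a|x)-p(a|y)\big| \;:\; x_j=y_j\text{ for }-k\leq j<0\Big\}.
\]

\begin{assumption}\label{ass}
The product $\Gamma=\Gamma(\P):=\prod_{k\geq0}\big(1-\Var_k(p)\big)$ is positive.
\end{assumption}

In terms of gaps, the margin $\delta_{D,G}$ and the quantity $\beta_{D,G}$ of \cite{CGT25} are
\[
\delta:=\inf_b\,\inf\{\Delta_b(a):a\in\A^G,\ \Delta_b(a)>0\},\qquad \beta:=\sup_{a,b}\Delta_b(a),
\]
where the infimum of an empty set is taken to be $0$. All we need to know about them is that
\begin{equation}\label{eq:gaps}
0\leq\delta\leq\beta\leq1\quad\text{and every gap lies in }\{0\}\cup[\delta,\beta].
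\end{equation}

The key estimate is a tail bound for the gap of the chosen guess.

\begin{prop}\label{prop:tail}
Under Assumption \ref{ass}, for all $n\geq L$, $b\in\A^D$ and $t>0$,
\[
\P\Big(\Delta_b\big(\hat f^n_{D,G}(b)\big)\geq t\Big)\leq 2\exp\Big(-\frac{\Gamma^2m\,t^2}{4K^2}\Big).
\]
\end{prop}

Part (ii) of the next theorem is \cite[Theorem 3.1]{CGT25}. We deduce it from the stronger part (i).

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] For every $n\geq L$,
\begin{equation}\label{eq:two}
R(\hat f^n_{D,G})\leq 2\beta\exp\Big(-\frac{\Gamma^2m\,\delta^2}{4K^2}\Big)
\quad\text{and}\quad
R(\hat f^n_{D,G})\leq\frac{3K}{\Gamma\sqrt m}\,.
\end{equation}
\item[(ii)] For every $\epsilon>0$, we have $R(\hat f^n_{D,G})\leq\epsilon\wedge\beta$ as soon as
\begin{equation}\label{eq:samplesize}
n\geq\frac{4}{(\frac\epsilon2\vee\delta)^2}\bigg(\Big(\frac K\Gamma\Big)^2\log\frac{2\beta}{\epsilon}+\frac{4K(1-\Gamma)}{\Gamma}+2\bigg)+L-2 .
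\end{equation}
\end{enumerate}
\end{thm}

When the law of the process varies with the sample size, we obtain the following rates.

\begin{coro}\label{coro:rate}
Fix $D$ and $G$. Let $\P_n$ be stationary laws with $\Gamma(\P_n)\geq\Gamma_0>0$, and let $\delta_n$ and $\beta_n$ be the corresponding values of $\delta$ and $\beta$. For all $n\geq4L$, the risk under $\P_n$ satisfies
\[
R(\hat f^n_{D,G})\leq\frac{4K}{\Gamma_0\sqrt n}\wedge\beta_n .
\]
If $n\delta_n^2\to\infty$, then for all large $n$ it also satisfies
\[
R(\hat f^n_{D,G})\leq\exp\Big(-\frac{\Gamma_0^2\,n\,\delta_n^2}{8K^2}\Big)\wedge\beta_n .
\]
\end{coro}

This implies both parts of \cite[Corollary 3.1]{CGT25} and removes the logarithm from the first. The order $n^{-1/2}$ is that of the minimax lower bound stated in \cite[Theorem 3.2]{CGT25}, a separate result which we neither use nor reprove.

\section{Examples satisfying Assumption \ref{ass}}\label{sec:examples}

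We spell out two cases. Autoregressive models, hidden Markov chains and Gibbs measures are discussed in \cite[Section 4]{CGT25}.

\paragraph{Independent random variables.}
Here $\Gamma=1$. Take $D=\emptyset$ and $G=\{1\}$. On any countable alphabet, the mass of the empirical mode is then within $3/\sqrt n$ of the largest mass, in expectation.

Even in this case, overlapping windows are dependent. For fair bits, the word $11$ has probability $1/4$, but conditional probability $1/2$ given that it occurred one step earlier. The covariance estimate in \cite[Appendix A]{CGT25}, as written, bounds this difference by coupling errors that vanish for independent variables, so it needs an extra term for overlaps. The proof below does not meet this issue, and it shows that \eqref{eq:samplesize} needs no correction.

\paragraph{Markov chains.}
For a transition matrix $Q$ we have $\Gamma=1-d(Q)$, where $d(Q)$ is the largest total variation distance between two rows. Suppose that $d(Q)<1$ and take $D=\{1\}$, $G=\{1+\ell\}$. For $1\leq\ell<n$, the risk of predicting $\ell$ steps ahead is at most $6/\big((1-d(Q))\sqrt{n-\ell}\,\big)$.

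\section{Proofs}\label{sec:proofs}

From now on, $C:=K/\Gamma$.

\subsection{Proof of Proposition \ref{prop:tail}}

Fix $b$. Let $a^*$ maximize $\mu_b$, let $\hat a:=\hat f^n_{D,G}(b)$, and put $Z(a):=N_b(a)-m\mu_b(a)$. Note that $\sum_a|Z(a)|\leq2m$. Since $N_b(\hat a)\geq N_b(a^*)$,
\begin{equation}\label{eq:basic}
Z(\hat a)-Z(a^*)\geq m\,\Delta_b(\hat a).
\end{equation}
Let $\lambda>0$. For any choice of signs $\xi:\A^G\to\{-1,1\}$, Theorem \ref{thm:hoeffding} applied to $h(x_S)=\1\{x_D=b\}\,\xi(x_G)$ gives
\[
\E\Big[\exp\Big(\lambda\sum_{a\in\A^G}\xi(a)Z(a)\Big)\Big]\leq\e^{\lambda^2C^2m}.
\]
Set $\xi(a^*)=-1$ and average over independent fair signs $\xi(a)$, $a\neq a^*$. By Fubini's theorem, and bounded convergence if $\A$ is infinite,
\[
\E\Big[\e^{-\lambda Z(a^*)}\prod_{a\neq a^*}\cosh\big(\lambda Z(a)\big)\Big]\leq\e^{\lambda^2C^2m}.
\]
On the event $\{\Delta_b(\hat a)\geq t\}$ we have $\hat a\neq a^*$. The factor indexed by $\hat a$ is at least $\frac12\e^{\lambda Z(\hat a)}$, and every other factor of the product is at least $1$. By \eqref{eq:basic}, the integrand is therefore at least $\frac12\e^{\lambda mt}$ on this event. Hence
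\[
\P\big(\Delta_b(\hat a)\geq t\big)\leq2\,\e^{\lambda^2C^2m-\lambda mt},
\]
and we take $\lambda=t/(2C^2)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) Fix $b$ and write $\Delta:=\Delta_b(\hat f^n_{D,G}(b))$. By \eqref{eq:gaps} and Proposition \ref{prop:tail}, whose bound is trivially true for $t=0$,
\[
\E[\Delta]\leq\beta\,\P(\Delta\geq\delta)\leq2\beta\,\e^{-m\delta^2/(4C^2)}.
\]
Integrating the same tail bound gives
\[
\E[\Delta]^2\leq\E[\Delta^2]\leq\int_0^\infty\big(1\wedge2\e^{-mu/(4C^2)}\big)\,\mathrm{d}u=\frac{4C^2(1+\log2)}{m}\leq\frac{9C^2}{m}.
\]
By \eqref{eq:risk}, these two estimates prove \eqref{eq:two}.

(ii) The risk never exceeds $\beta$, so we may assume that $\epsilon<\beta$. Then $\tau:=\frac\epsilon2\vee\delta\leq1$, and \eqref{eq:samplesize} implies
\[
m\geq\frac{4C^2}{\tau^2}\log\frac{2\beta}{\epsilon}+\frac{8}{\tau^2}-1\geq\frac{4C^2}{\tau^2}\log\frac{2\beta}{\epsilon}>0 .
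\]
In particular $n\geq L$. If $\tau=\delta$, the first bound in \eqref{eq:two} is at most $\epsilon$. If $\tau=\epsilon/2$, then $m\geq(16\log2)\,C^2/\epsilon^2\geq9C^2/\epsilon^2$, and the second bound is at most $\epsilon$. \qed

\subsection{Proof of Corollary \ref{coro:rate}}

The risk is at most $\beta_n$, and $m\geq3n/4$ when $n\geq4L$. The first claim thus follows from the second bound in \eqref{eq:two}. Put $r_n:=\Gamma_0^2n\delta_n^2/K^2$. The first bound in \eqref{eq:two} is at most $2\e^{-3r_n/16}$, which is at most $\e^{-r_n/8}$ once $r_n\geq16\log2$. \qed

\appendix

\section{Hoeffding type inequality}

The following inequality is known: it follows, with half the exponent, from the Gaussian concentration bound of \cite{CGT23}. The form below is enough for us, and we prove it directly. We use Hoeffding's lemma \cite{Hoe63}: a centered random variable $W$ with values in an interval of length $2C$ satisfies $\E[\e^{\lambda W}]\leq\e^{\lambda^2C^2/2}$ for all $\lambda\in\R$.

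The \emph{continuation} of a past $x=(x_s)_{s\leq t}$ is the random sequence that equals $x$ up to time $t$ and whose later symbols are drawn one by one according to $p$. By stationarity, its law is a version of the law of $X$ given $(X_s)_{s\leq t}=x$.

\begin{thm}\label{thm:hoeffding}
Suppose that Assumption \ref{ass} holds and that $n\geq L$. Let $h:\A^S\to[-1,1]$ and $F(x):=\sum_{0\leq i<m}h(x_{S+i})$. Then, for all $\lambda\in\R$,
\[
\E\Big[\e^{\lambda(F(X)-\E[F(X)])}\Big]\leq\e^{\lambda^2C^2m}.
\]
\end{thm}

\begin{proof}
Let the \emph{weight} $w_s$ of a site $s\in\Z$ be the number of windows containing it. Then $w_s\leq K$, the total weight is at most $Km$, and for all $u,v\in\A^\Z$,
\begin{equation}\label{eq:lip}
|F(u)-F(v)|\leq2\sum_s w_s\1\{u_s\neq v_s\}.
\end{equation}

Cut the sites $s\leq n$ greedily into blocks. Put $t_0=-\infty$, let $t_j$ be the largest integer $t\leq n$ such that $(t_{j-1},t]$ has weight at most $K$, and stop when $t_J=n$. Two consecutive blocks together weigh more than $K$, so $2m$ blocks would weigh more than $Km$. Hence $J<2m$. (This is the usual ``next fit'' count from bin packing.)

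For $1\leq j\leq J$ and $x=(x_s)_{s\leq t_j}$, let $\phi_j(x)$ be the expectation of $F$ at the continuation of $x$. The variables $M_0:=\E[F(X)]$ and $M_j:=\phi_j\big((X_s)_{s\leq t_j}\big)$ form a Doob martingale, with $M_J=F(X)$. Suppose that $x$ and $y$ differ only in the block $(t_{j-1},t_j]$, and couple their continuations $U,V$ as in Lemma \ref{lem:coupling}. By \eqref{eq:lip},
\[
|\phi_j(x)-\phi_j(y)|\leq2K+2K\sum_{s>t_j}\P(U_s\neq V_s)\leq\frac{2K}{\Gamma}=2C .
\]
Thus, given $(X_s)_{s\leq t_{j-1}}$, the increment $M_j-M_{j-1}$ is centered and lies in an interval of length $2C$. For $j=1$ there is no conditioning. Applying Hoeffding's lemma conditionally for $j=J,\dots,1$, we obtain
\[
\E\big[\e^{\lambda(M_J-M_0)}\big]\leq\e^{J\lambda^2C^2/2}\leq\e^{\lambda^2C^2m}.\qedhere
\]
\end{proof}

\section{A coupling lemma}

\begin{lem}\label{lem:coupling}
Under Assumption \ref{ass}, the continuations $U$ and $V$ of any two pasts $(x_s)_{s\leq t}$ and $(y_s)_{s\leq t}$ can be coupled so that
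\[
1+\sum_{s>t}\P(U_s\neq V_s)\leq\frac1\Gamma\,.
\]
\end{lem}

\begin{proof}
For $s=t+1,t+2,\dots$, draw $(U_s,V_s)$ from the maximal coupling of the two laws prescribed by $p$, under which the probability of a disagreement is their total variation distance. If the two histories agree on their last $k$ sites, the next symbols agree with probability at least $1-\Var_k(p)$. Therefore, for every $s\geq t$ and whatever the histories up to time $s$, the event
\[
E_s:=\{U_r=V_r\text{ for all }r>s\}
\]
has conditional probability at least $\prod_{k\geq0}(1-\Var_k(p))=\Gamma$. There is at most one last disagreement, so the events $E_t$ and $\{U_s\neq V_s\}\cap E_s$, $s>t$, are pairwise disjoint. Adding their probabilities gives $\Gamma+\Gamma\sum_{s>t}\P(U_s\neq V_s)\leq1$.
\end{proof}

\end{document}
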